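# A short proof of the Axelsson–Karátson bound for the superlinear phase of the CG method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider symmetric positive definite matrices of growing order $n$ whose eigenvalues lie in a fixed positive interval and follow a common distribution. Axelsson and Karátson showed that, under a logarithmic integral condition on this distribution, a superlinear error bound of the conjugate gradient method stays below the linear one from step $c_0n$ on, for some $c_0<1$ and all large $n$. We give a short proof of this theorem. The inequality $u\le e^{u-1}$ bounds the crossing index by a power sum over the spectrum, and the logarithmic condition appears when the exponent tends to zero. The proof needs no smoothness or monotonicity of the distribution, and it gives an explicit $c_0$.

## 1 Introduction

Let $Ax=b$ be a linear system with a symmetric positive definite matrix of order $n$, solved by the conjugate gradient (CG) method in exact arithmetic. The error $e_k$ after $k$ steps satisfies

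$$
\frac{\|e_k\|_A}{\|e_0\|_A}\le \max_{\lambda\in S(A)}|P(\lambda)| \tag{1}
$$

for every polynomial $P$ of degree at most $k$ with $P(0)=1$, where $S(A)$ is the spectrum; see e.g. [1]. Chebyshev polynomials turn (1) into a linear bound, and polynomials vanishing at eigenvalues turn it into a superlinear one.

Axelsson and Karátson [2] measure the onset of the superlinear phase by the index $\sigma_n$ from which the second bound stays below the first. Their main result, [2, Theorem 6.2], concerns spectra that are sampled from a fixed distribution. It gives $\sigma_n\le c_0n$, with $c_0<1$ and $n$ large, if a certain logarithmic integral is small enough. Their proof, the only earlier one we know of, follows the positive and negative deviations of the eigenvalues from the centre of the spectrum separately. It approximates two partial sums by integrals, estimates the quadrature errors and proves that the resulting integral means are monotone. It also assumes that the two signs occur in asymptotically fixed proportions among the first $k$ deviations.

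The goal of this paper is to prove the theorem without any of these steps. We bound the product of the first $k$ factors by means of a sum of nonnegative terms, which can then be extended over the whole spectrum. After that it is irrelevant which eigenvalues came first, and a single Riemann sum of a continuous function remains. The same proof covers the sharper version for symmetric spectra, [2, Remark 6.2]. We also give short proofs of the arithmetic mean version, [2, Theorem 6.1], and of the logarithmic condition for equidistant eigenvalues.

The ingredients are classical. Power sums of eigenvalues were used to obtain superlinear rates for compact perturbations of the identity by Winther [9] and Nevanlinna [8]; see [6, Section 2.2.2] for a recent account with exponents $p\ge1$. The inequality $u\le e^{u-1}$ is the basis of Pólya's proof of the inequality of the means, and the geometric mean is well known to be the limit of power means [7]. Choosing a small exponent to exploit a negative logarithmic average is the device behind Chernoff's bound [5]. Our contribution is to apply these ideas to $\sigma_n$. Limit distributions of eigenvalues also underlie the potential-theoretic CG bounds of Beckermann and Kuijlaars [4], see also [3]. Those bounds are different from the two compared here, and we do not use them.

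## 2 The two bounds and the problem

This section recalls the setting of [2]. Fix $0<m<M$, independent of $n$, with $S(A)\subset[m,M]$, and put

$$
\varrho:=\frac{M+m}{2},\qquad R:=\frac{M-m}{2},\qquad
q:=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}=\frac{R}{\varrho+\sqrt{\varrho^2-R^2}} .
$$

The *linear bound* is the classical estimate $\|e_k\|_A/\|e_0\|_A\le 2q^k$, see [1].

Write the eigenvalues of $A$ as $\varrho+\mu_j$, where $R\ge|\mu_1|\ge\dots\ge|\mu_n|$. The *superlinear bound* is

$$
\frac{\|e_k\|_A}{\|e_0\|_A}\le B_k:=2^{h_k}\prod_{j=1}^k\frac{|\mu_j|}{\varrho+\mu_j}\qquad(k=1,\dots,n), \tag{2}
$$

with either of the following exponents.

(i) In general, $h_k:=\max\{k^+,k^-\}$, where $k^+$ and $k^-$ count the positive and the negative numbers among $\mu_1,\dots,\mu_k$.

(ii) If the nonzero $\mu_j$ come in consecutive pairs $\mu,-\mu$, one may take $h_k:=1$.

To obtain (2), use in (1) the polynomial of degree $k$ with zeros $\varrho+\mu_1,\dots,\varrho+\mu_k$. At a remaining eigenvalue $\varrho+\mu_i$, $i>k$, its modulus is $\prod_{j\le k}|\mu_j-\mu_i|/(\varrho+\mu_j)$. Here $|\mu_j-\mu_i|\le|\mu_j|$ unless the signs are opposite, in which case $|\mu_j-\mu_i|\le2|\mu_j|$. This gives (i). In case (ii), a complete pair contributes $\mu_j^2-\mu_i^2\le\mu_j^2$ to the numerator, and at most one pair is incomplete.

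Let $\sigma_n$ be the least positive integer such that

$$
B_k\le 2q^k\qquad\text{for all } k \text{ with } \sigma_n\le k\le n. \tag{3}
$$

Thus, as in [2], $\sigma_n$ compares two upper bounds for the error. The problem is to show that $\sigma_n/n$ stays away from $1$ as $n\to\infty$. Throughout, $n$ may be restricted to an infinite set of integers.

## 3 Estimates for eigenvalues with a common distribution

### 3.1 Estimates via the arithmetic mean

The idea of extending a sum over the whole spectrum is seen most easily for the cruder bound treated in [2, Theorem 6.1]. Let $\hat\sigma_n$ be defined as in (3), with $B_k$ replaced by $\big(\frac{2}{mk}\sum_{j\le k}|\mu_j|\big)^k$, and let $P_0:=mq/2$.

**Theorem 3.1** *If $\limsup_{n\to\infty}\frac1n\sum_{j=1}^n|\mu_j|<P_0$, then there are $c_0\in(0,1)$ and $N_0$ such that $\hat\sigma_n\le c_0n$ for all $n\ge N_0$.*

**Proof.** If $k\ge P_0^{-1}\sum_{j\le n}|\mu_j|$, then $\frac{2}{mk}\sum_{j\le k}|\mu_j|\le 2P_0/m=q$. Hence $\hat\sigma_n\le1+P_0^{-1}\sum_{j\le n}|\mu_j|$, and so $\limsup\hat\sigma_n/n<1$. ∎

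In [2] it is assumed that $|\mu_j|=d(j/n)$ for a differentiable nonincreasing function $d$ with $\int_0^1d<P_0$. The means in Theorem 3.1 then converge to $\int_0^1d$, so its hypothesis holds.

### 3.2 Estimates via power sums

We now turn to the main theorem. Define the continuous nonnegative function

$$
w(\mu):=\frac{|\mu|}{q\,(\varrho+\mu)}\qquad(-R\le\mu\le R).
$$

The first estimate holds for each single matrix.

**Proposition 3.1** *For every $s>0$,*

$$
\sigma_n\le 1+T_n(s),\qquad\text{where}\quad T_n(s):=s\,h_n\ln2+\sum_{j=1}^n w(\mu_j)^s .
$$

**Proof.** Since $h_k\le h_n$ and $u\le e^{u-1}$ for $u\ge0$, we have

$$
\Big(\frac{B_k}{q^k}\Big)^s=2^{sh_k}\prod_{j=1}^k w(\mu_j)^s
\le 2^{sh_n}\exp\Big(\sum_{j=1}^k w(\mu_j)^s-k\Big)\le e^{\,T_n(s)-k}. \tag{4}
$$

Hence $B_k\le q^k$ whenever $T_n(s)\le k\le n$. ∎

**Assumption 3.1** There are a number $\delta\ge0$ and a measurable function $f:[0,1]\to[-R,R]$ such that $\limsup h_n/n\le\delta$ and

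$$
\lim_{n\to\infty}\frac1n\sum_{j=1}^nF(\mu_j)=\int_0^1F(f(t))\,\mathrm dt\qquad\text{for all } F\in C[-R,R]. \tag{5}
$$

**Theorem 3.2** *Let Assumption 3.1 hold, and let*

$$
\exp\Big(\int_0^1\ln\frac{|f(t)|}{\varrho+f(t)}\,\mathrm dt\Big)<2^{-\delta}\,\frac{R}{\varrho+\sqrt{\varrho^2-R^2}}, \tag{6}
$$

*where the integral may equal $-\infty$. Then there are $c_0\in(0,1)$ and $N_0$ such that*

$$
\sigma_n\le c_0\,n\qquad(n\ge N_0).
$$

**Proof.** Let $W(t):=w(f(t))$. Proposition 3.1 and (5), applied to $F=w^s$, give for each $s>0$

$$
\limsup_{n\to\infty}\frac{\sigma_n}{n}\le c(s):=s\,\delta\ln2+\int_0^1W(t)^s\,\mathrm dt. \tag{7}
$$

For every $u\ge0$, the quotient $(u^s-1)/s$ decreases to $\ln u$ as $s\downarrow0$. Since $W$ is bounded, monotone convergence yields

$$
\frac{c(s)-1}{s}=\delta\ln2+\int_0^1\frac{W(t)^s-1}{s}\,\mathrm dt\ \longrightarrow\ \delta\ln2+\int_0^1\ln W(t)\,\mathrm dt .
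$$

Condition (6) says precisely that this limit is negative. Thus $c(s)<1$ for some $s>0$, and by (7) any $c_0\in(c(s),1)$ will do. ∎

**Remark 3.1** Theorem 3.2 contains [2, Theorem 6.2]. There the positive and the negative $\mu_j$ are, respectively,

$$
d^+(j/n)\quad(1\le j\le\delta^+n)\qquad\text{and}\qquad -d^-(j/n)\quad(1\le j\le\delta^-n),
$$

where $\delta^++\delta^-=1$ and the functions $d^\pm:[0,\delta^\pm]\to[0,R]$ are differentiable and nonincreasing. Let $f(t):=-d^-(t)$ for $t<\delta^-$ and $f(t):=d^+(1-t)$ for $t\ge\delta^-$. Then (5) is just the convergence of Riemann sums of continuous functions.

In case (i) we have $h_n=\delta^*n$ with $\delta^*:=\max\{\delta^+,\delta^-\}$, and (6) with $\delta=\delta^*$ is condition (34) of [2]. In case (ii) we may take $\delta=0$. Then (6) is condition (37) of [2], and we obtain the improvement stated in [2, Remark 6.2].

Neither the differentiability nor the monotonicity of $d^\pm$ is used, and nothing is assumed about $k^\pm/k$. Zeros of $d^\pm$ need no special treatment, because $w^s$ is continuous there although $\ln w$ is not.

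**Remark 3.2** One may prefer to form the linear bound with the exact extreme eigenvalues of each matrix. If these converge to $m$ and $M$, then $q$ is replaced by a sequence $q_n\to q$. This multiplies the sum in $T_n(s)$ by $(q/q_n)^s\to1$, so (7) and the theorem are unchanged.

## 4 Illustration: equidistant eigenvalues

Let $n\ge2$, and let the $\mu_j$ be the numbers $R(2l-n-1)/(n-1)$, $l=1,\dots,n$, listed in pairs with the positive member first. We use case (ii), so Assumption 3.1 holds with $\delta=0$ and $f(t)=R(2t-1)$.

**Example.** (a) *The logarithmic condition.* In [2] this is checked by evaluating the integral and studying an auxiliary function. Instead, combine the contributions of $\mu$ and $-\mu$ to get

$$
\int_0^1\ln\frac{|f(t)|}{\varrho+f(t)}\,\mathrm dt=\int_0^1\ln y(t)\,\mathrm dt,\qquad y(t):=\frac{Rt}{\sqrt{\varrho^2-R^2t^2}} .
$$

The arithmetic mean of $y$ is exactly the linear convergence factor:

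$$
\int_0^1y(t)\,\mathrm dt=\frac{\varrho-\sqrt{\varrho^2-R^2}}{R}=q .
$$

Hence (6) is the strict inequality between the geometric and arithmetic means of the nonconstant function $y$. It therefore holds for all $0<m<M$.

(b) *An explicit constant.* With the above ordering, $\prod_{j\le k}(\varrho+\mu_j)\ge\prod_{j\le k}\sqrt{\varrho^2-\mu_j^2}$ for every $k$. Thus Proposition 3.1 and (7) remain valid with $w(\mu)$ replaced by $v(|\mu|/R)$, where $v:=y/q$. Taking $s=1/2$, we get

$$
\limsup_{n\to\infty}\frac{\sigma_n}{n}\le\int_0^1\sqrt{v(t)}\,\mathrm dt .
$$

Now $v(t)/t$ is strictly increasing and $\int_0^1(v(t)-2t)\,\mathrm dt=0$. So $v(t)-2t$ changes sign exactly once in $(0,1)$, from negative to positive, at some point $t_0$. By this and the concavity of the square root,

$$
\sqrt{v(t)}-\sqrt{2t}\le\frac{v(t)-2t}{2\sqrt{2t}}\le\frac{v(t)-2t}{2\sqrt{2t_0}}\qquad(0<t\le1).
$$

Integration gives $\int_0^1\sqrt{v(t)}\,\mathrm dt\le 2\sqrt2/3<0.95$. Hence $c_0=0.95$ is admissible for equidistant eigenvalues whatever the condition number, with $N_0$ possibly depending on $M/m$.

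## 5 Conclusions

For any single matrix, the index from which the superlinear bound stays below the linear one is controlled by a power sum over the spectrum, with an arbitrary positive exponent. When the eigenvalues have a limit distribution, the logarithmic condition of Axelsson and Karátson makes this estimate smaller than a fixed proper fraction of $n$, provided the exponent is small and $n$ is large. Their theorem follows, with the admissible constants $c_0$ given explicitly by (7).
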